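# Sharp dimension reduction for conditional hazard rates with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A right censored lifetime is observed together with $\tau$ continuous or categorical covariates. Its conditional hazard rate depends on an unknown set of at most $s$ of them, where $s$ is fixed and known. We find the exact asymptotic local minimax mean integrated squared error (MISE) over anisotropic Sobolev ellipsoids. One estimator attains it without knowing the relevant covariates, the smoothness, the design or the censoring distribution. Censoring is assumed conditionally independent, and the at-risk density of any $3s$ covariates must be bounded and bounded away from zero. No smoothness of these densities is needed. For effective smoothness $\alpha>0$, the result holds when $\ln\tau\le n^\gamma$ with $\gamma<\min(1,2\alpha)/(2\alpha+1)$. For $\alpha\ge1/2$ and a nonempty set of relevant continuous covariates, this exponent cannot be increased.

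*Keywords:* Adaptation; balancing weights; dimension reduction; Pinsker constant; right censoring

## 1. Introduction

Suppose that many characteristics $Z=(Z_1,\dots,Z_\tau)$ are recorded for each patient or device, and that only a few affect its lifetime $T$. Their effect is described by the conditional hazard rate
$$h(t|z):=f^{T|Z}(t|z)/S^{T|Z}(t|z).$$
The lifetime is right censored by a variable $C$, so the data are $n$ independent copies of $(Z,V,\Delta):=(Z,\min(T,C),I(T\le C))$. Covariates that do not affect $T$ may still affect $C$, and they may be dependent on those that do. We ask whether not knowing the relevant covariates increases the MISE, even by a constant factor.

Rates of convergence for conditional hazards have been studied extensively. Comte, Gaïffas and Guilloux (2011) obtain adaptive anisotropic rates by model selection. Gaïffas and Guilloux (2009) adapt to smoothness and to a single-index structure by aggregation. Aurouet and Patilea (2025) and Musta and Patilea (2026) treat recursive estimation and sequential inference. In regression and white noise models, rates for functions of a few among many variables are given by Dalalyan, Ingster and Tsybakov (2014) and Yang and Tokdar (2015). Exact constants go back to Pinsker (1980). See Ingster and Stepanova (2011) for anisotropic classes in white noise and Efromovich (2016) for a hazard without covariates.

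The closest work is Efromovich (2024). For one continuous covariate, its Theorems 1 and 2 give the sharp constant and an adaptive estimator attaining it. The estimator divides by an estimate of the natural nuisance function $p=f^ZS^{V|Z}$, which is assumed continuous in time and differentiable in the covariate. When the covariate is irrelevant, only the rate is obtained. For a fixed number of covariates, Theorem 3 of that paper also gives only rates, and it requires as many derivatives of $p$ as there are continuous covariates. (Musta and Patilea also refer to a 2026 work of Efromovich that we could not consult. Our comparisons are with the 2024 paper.)

We keep the oracle approach of that paper and make the dimension reduction sharp. Our oracle knows the set $J$ of relevant covariates and all nuisance functions. Under the assumptions stated in the abstract, we prove the following.

1. A data-driven estimator matches this oracle in both rate and constant. The constant involves the at-risk density of the relevant covariates alone. The resulting noise level can be smaller, by an arbitrarily large factor, than that produced by dividing by $p$.
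2. The upper bound holds for mixed predictors and all positive real smoothness indices. It is uniform over measurable nuisance functions satisfying two-sided bounds.
3. The number of covariates may be as large as $\exp(n^\gamma)$ for $\gamma<\min(1,2\alpha)/(2\alpha+1)$. For $\gamma>1/(2\alpha+1)$ and continuous covariates, at least one of them relevant, even the oracle's rate is unattainable.

The estimator regresses on the current risk set at each failure time, as in Aalen (1980). Its weights solve convex programs, in the spirit of Javanmard and Montanari (2014) and Zubizarreta (2015). To prove these programs feasible we adapt the golfing scheme of Gross (2011). Selection uses pairwise comparisons, an idea developed by Birgé (2006) among others. Here it must be modified, because a comparison is reliable only when it involves all the relevant covariates. The lower bound uses the van Trees argument, as in Gill and Levit (1995) and Belitser and Levit (1995).

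Section 2 contains the lower bound, the estimator and the upper bound. Section 3 concerns the admissible number of covariates. Proofs are in Section 4, examples in Section 5 and open questions in Section 6.

Throughout, $q:=\lceil\ln(n+20)\rceil$, and $c$ denotes generic positive constants. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

## 2. Conditional hazard estimation for a sparse mixed predictor

We first describe the setting and the function classes. Theorem 1 bounds the oracle's risk from below. We then construct the estimator, and Theorem 2, the main result, shows that it attains the bound.

Each covariate is either continuous with values in $[0,1]$, or categorical with values in $\{0,\dots,\kappa_j-1\}$. The $\kappa_j$ are bounded by a constant. Let $\nu$ be the product of the uniform probability measures on these sets, and $\nu_K$ its marginal on the coordinates $K\subset\{1,\dots,\tau\}$. The number $\tau=\tau_n$ may grow, while the integer $s\ge1$ is fixed. If $\tau$ is fixed, one may take $s=\tau$.

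Choose the unit of time so that the interval of interest is $\mathbb T=[t_0,t_0+1]$. Unless indicated otherwise, integrals, inner products and the $L_2$-norm $\|\cdot\|$ of functions refer to $dt\,d\nu$ with $t\in\mathbb T$. The MISE of $\check h$ is $\mathbb E\|\check h-h\|^2$.

**Assumption 1.** *$T$ and $C$ are conditionally independent given $Z$.*

**Assumption 2.** *There is a constant $c_0>1$ such that, for $t\in\mathbb T$ and $|K|\le3s$, the measure $\mathbb P(V\ge t,Z_K\in\cdot)$ has a density $p_K(t,\cdot)$ with respect to $\nu_K$, and $c_0^{-1}\le p_K\le c_0$.*

We call $p_K$ an at-risk density. The constant $c_0$ is unknown. For fixed $\tau$, it suffices that the natural nuisance function be bounded and bounded away from zero.

For a continuous variable, use the basis $\varphi_0=1$, $\varphi_i(x)=2^{1/2}\cos(\pi ix)$. For a categorical one, use $\varphi_0=1$, $\varphi_i(x)=2^{1/2}\cos(\pi i(2x+1)/(2\kappa_j))$, $0<i<\kappa_j$. For $k=(k_0,\mathbf i)=(k_0,k_1,\dots,k_\tau)$ set
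$$\psi_{k_0}(t):=\varphi_{k_0}(t-t_0),\qquad \varphi_{\mathbf i}(z):=\prod_{j\ge1}\varphi_{k_j}(z_j),\qquad \phi_k:=\psi_{k_0}\varphi_{\mathbf i}.$$
Let $\mathcal I_K$ be the set of $k$ with $k_j=0$ for all $j\notin K\cup\{0\}$.

Consider a possibly empty set $J$ with $|J|\le s$. Let $J^+$ consist of $0$ and the continuous coordinates in $J$. Let $\kappa_J$ be the product of the $\kappa_j$ over its categorical coordinates. For positive real numbers $Q$ and $\alpha_j,\omega_j$, $j\in J^+$, define
$$a_k:=1+\sum_{j\in J^+}(\omega_jk_j)^{2\alpha_j},\qquad 
\mathcal S_J:=\Big\{g=\sum_{k\in\mathcal I_J}g_k\phi_k:\ \|g\|_{\mathcal S}^2:=\sum_ka_kg_k^2\le Q\Big\}.$$
Following Efromovich (2024), the local class around an anchor $h_0(t|z_J)$ is
$$\mathcal F_n:=\Big\{h_0+g:\ g\in\mathcal S_J,\ \|g\|_\infty\le1/q,\ \int_{\mathbb T}g(t,z)dt\equiv0\Big\}.$$
The number and types of the coordinates in $J$, the parameters of $\mathcal S_J$ and the anchor do not depend on $n$. The position of $J$ among the covariates is arbitrary, and $\sup_J$ is taken over all positions.

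Set $\alpha:=(\sum_{j\in J^+}\alpha_j^{-1})^{-1}$, $\Omega:=\prod_{j\in J^+}\omega_j$, $r_n:=n^{-2\alpha/(2\alpha+1)}$ and
$$P:=(2\alpha+1)Q^{\frac1{2\alpha+1}}\Big(\frac{P_1}{\Omega}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad 
P_1:=\frac{\alpha\prod_{j\in J^+}\Gamma(1+\frac1{2\alpha_j})}{(\alpha+1)(2\alpha+1)\Gamma(1+\frac1{2\alpha})}.$$
The coefficient of difficulty is
$$d_J:=\kappa_J\int h/p_J.\tag{2.1}$$

For the lower bound, take a distribution $\mathbb P_0$ satisfying Assumption 1 whose hazard on $\mathbb T$ is $h_0$. For $h\in\mathcal F_n$, obtain $\mathbb P_h$ by replacing $h_0$ with $h$ on $\mathbb T$. The law of $(Z,C)$ and the hazard outside $\mathbb T$ are unchanged.

**Theorem 1 (Oracle's lower bound).** *Suppose that $h_0$ and the density $p_J$ under $\mathbb P_0$ do not depend on $n$, and are measurable, bounded and bounded away from zero. Then*
$$\inf_{\check h}\sup_{h\in\mathcal F_n}(n/d_J)^{2\alpha/(2\alpha+1)}\,\mathbb E_h\|\check h-h\|^2\ge P(1+o(1)).$$
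*The infimum is over all estimators, including those that know $J$, $\mathcal F_n$ and $\mathbb P_0$.*

**Remark 1.** For $K\supset J$, the function $p_J$ is the average of $p_K$ over the extra coordinates. Jensen's inequality gives $\int h/p_J\le\int h/p_K$. For positive $h$, equality holds only if $p_K$ does not depend on those coordinates. Thus irrelevant covariates should be removed from the weights as well as from the Fourier expansion.

We now construct the estimator in three steps. Put
$$G:=\lceil e^{\sqrt q}\rceil,\qquad\epsilon:=G^{-3s-1},\qquad\Lambda:=q\ln(n\tau),\qquad H:=\lceil n\epsilon^5/\Lambda\rceil.$$
Note that $G=n^{o(1)}$ grows faster than every power of $q$. Let $|k|_\times:=\prod_{j\ge0}\max(1,k_j)$ and $\mathcal H_K:=\{k\in\mathcal I_K:|k|_\times\le H\}$.

*Weights.* Take a subsample of size $m\ge n/q$, indexed by $l=1,\dots,m$. From now on $Z_l$ is the covariate vector of subject $l$, and $Y_l(t):=I(V_l\ge t)$. Fix $|K|\le3s$ and $t\in\mathbb T$. Let $\varphi(z)\in\mathbb R^D$ be the vector of all $\varphi_{\mathbf i}(z)$ with $(0,\mathbf i)\in\mathcal H_K$. Let $\Phi$ be the $m\times D$ matrix with rows $Y_l(t)\varphi(Z_l)^\top$.

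Divide each continuous coordinate in $K$ into $G$ equal intervals, and each categorical one into its categories. For large $n$ this gives at most $G^{3s}$ cells $B$ of equal measure. Set $\Sigma_B:=\int_B\varphi\varphi^\top d\nu$. For each cell, minimize $|w|^2+D^{-1}\|U\|_F^2$ over $w\in\mathbb R^m$ and $U\in\mathbb R^{m\times D}$ subject to
$$\begin{gathered}0\le w_l\le qY_l(t)I(Z_l\in B),\qquad |U_{l\mathbf i}|\le\epsilon Y_l(t),\qquad\|U\|\le\epsilon\sqrt m,\\ 
\|m^{-1}\Phi^\top(\operatorname{diag}(w)\Phi+U)-\Sigma_B\|\le\epsilon/n.\end{gathered}\tag{2.2}$$
Call $t$ *regular* for $K$ if all these programs are feasible and $\|\Phi\|^2\le qm$. At a regular time, denote the solutions by $(w^B,U^B)$. At any other time, set them to zero. Define
$$w(t):=\sum_Bw^B,\qquad W(t):=\operatorname{diag}(w(t))\Phi+\sum_BU^B.$$
For $k=(k_0,\mathbf i)\in\mathcal H_K$, the coefficient $\theta_k:=\langle h,\phi_k\rangle$ is estimated by
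$$m^{-1}\sum_{l=1}^m\Delta_lI(V_l\in\mathbb T)\psi_{k_0}(V_l)W_{l\mathbf i}(V_l).\tag{2.3}$$
Write $\check\theta^K_k$ for (2.3) computed from the last $\lceil n/q\rceil$ observations, and $\hat\theta_k^K$ for (2.3) computed from the others.

*Filters.* A filter $\lambda$ is specified by a set $J(\lambda)$ of at most $s$ covariates and, for each $j\in J(\lambda)^+$, an exponent $\alpha_j'\in\{1/q,2/q,\dots,q\}$ and an integer $u_j'\ge1$. We require $L(\lambda):=\kappa_{J(\lambda)}\prod_ju'_j\le H$. Set
$$\lambda_k:=I(k\in\mathcal I_{J(\lambda)})\Big(1-\Big[\sum_{j\in J(\lambda)^+}(k_j/u_j')^{2\alpha_j'}\Big]^{1/2}\Big)_+,\qquad \hat h_\lambda:=\sum_k\lambda_k\hat\theta_k^{J(\lambda)}\phi_k.$$
At most $L(\lambda)$ of the $\lambda_k$ are nonzero, and their indices belong to $\mathcal H_{J(\lambda)}$.

*Selection.* For $K\supset J(\lambda)$ put
$$\mathcal L_K(\lambda):=\|\hat h_\lambda\|^2-2\sum_k\lambda_k\hat\theta_k^{J(\lambda)}\check\theta_k^K+\frac{L(\lambda)}{qn},$$
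and define
$$\operatorname{Crit}(\lambda):=\min_{|J'|\le s}\ \max_{\lambda'}\ [\mathcal L_K(\lambda)-\mathcal L_K(\lambda')],\qquad K=J'\cup J(\lambda)\cup J(\lambda').\tag{2.4}$$
The estimator is $\hat h:=\hat h_{\hat\lambda}$, where $\hat\lambda$ is the first minimizer of (2.4) in a fixed ordering of the filters.

Let $\mathcal P_n(J,h_0)$ be the set of all distributions that satisfy Assumptions 1 and 2 and whose hazard on $\mathbb T$ belongs to $h_0+\mathcal S_J$. The choice $h_0=0$ gives the global Sobolev class.

**Theorem 2 (Sharp dimension reduction).** *Let $|J|\le s$ and $\|h_0\|_{\mathcal S}<\infty$. Suppose that, for all large $n$,*
$$\ln\tau\le n^\gamma\quad\text{for some}\quad0<\gamma<\frac{\min(1,2\alpha)}{2\alpha+1}.\tag{2.5}$$
*Then*
$$\limsup_{n\to\infty}\ \sup_J\sup_{\mathbb P\in\mathcal P_n(J,h_0)}\Big[r_n^{-1}\mathbb E\|\hat h-h\|^2-Pd_J^{2\alpha/(2\alpha+1)}\Big]\le0.\tag{2.6}$$
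*If in addition $h_0$ and $\mathbb P_0$ are as in Theorem 1 and $\mathbb P_0$ satisfies Assumption 2, then $\hat h$ attains the lower bound of Theorem 1.*

The estimator does not use $J$, $(\alpha_j,\omega_j)$, $Q$, $h_0$, $c_0$ or $\gamma$. Wherever $d_J$ is bounded away from zero, (2.6) says that the MISE is at most $P(d_J/n)^{2\alpha/(2\alpha+1)}(1+o(1))$.

Let us compare this with Efromovich (2024). For $\tau=1$ and $J=\{1\}$, a change of time unit gives the constant in Theorem 2 of that paper, now for real smoothness indices and measurable nuisance functions. For $J=\emptyset$, the unspecified constant in its bound (2.22) is replaced by the sharp one. The same holds for both assertions of its Theorem 3, with two-sided bounds on $p$ in place of smoothness. Condition (2.5) is automatic in these cases because $\tau$ is fixed.

The ingredients of the estimator have separate roles. The scalar $w_l$ replaces $1/p_K$, and minimizing cell by cell makes the variance sharp. The small matrices $U^B$ remove the bias. In (2.4), each filter chooses the additional covariates $J'$ on which its comparisons are made. This makes it unnecessary to recover $J$, so no minimal signal strength is assumed.

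## 3. The admissible number of covariates

For $\alpha\ge1/2$, condition (2.5) reads $\gamma<1/(2\alpha+1)$. The next result uses the standard Fano argument for sparse models to show that this exponent is the best possible.

**Theorem 3 (Too many covariates).** *Let all covariates be continuous, $1\le|J|\le s$ and $\tau\ge\max(4,s)$. Then*
$$\inf_{\check h}\sup_J\sup_{\mathbb P\in\mathcal P_n(J,0)}\mathbb E\|\check h-h\|^2\ge c\min(1,n^{-1}\ln\tau).$$
*In particular, if $\ln\tau\ge n^\gamma$ with $\gamma>1/(2\alpha+1)$, then no estimator satisfies (2.6) with $h_0=0$, or even attains the rate $r_n$.*

## 4. Proofs

Throughout, $n$ is large. Constants and $o(1)$ terms may depend on the fixed parameters. In the upper bound they are uniform in $\mathbb P$ and in the position of $J$. We use four standard facts.

**(F1)** Let $N_l(t):=I(V_l\le t,\Delta_l=1)$. Under Assumption 1, $dM_l:=dN_l-Y_lh(t|Z_l)dt$ defines orthogonal martingales with $d\langle M_l\rangle=Y_lh(t|Z_l)dt$. The filtration is generated by all covariates and the observed past (Andersen et al., 1993).

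**(F2)** If $X_l$ are independent centered symmetric $D\times D$ matrices with $\|X_l\|\le b$ and $\|\sum\mathbb EX_l^2\|\le v$, then $\mathbb P(\|\sum X_l\|\ge x)\le2D\exp\{-x^2/(2v+2bx)\}$ (Tropp, 2012). The case $D=1$ is Bernstein's inequality.

**(F3)** A martingale starting at zero, with jumps bounded by $b$, satisfies $\mathbb P(|M|\ge x,\langle M\rangle\le v)\le2\exp\{-x^2/(2v+2bx)\}$ (van de Geer, 1995).

**(F4)** Consider linear combinations $f$ of the $\phi_k$, $k\in\mathcal I_K$, of degree at most $n$ in each variable, with $|K|\le3s$. There is a grid of at most $n^c$ points on which $\max|f|\ge\|f\|_\infty/2$ for all such $f$. This follows from the derivative bound $\|\partial_jf\|_\infty\le\pi n\|f\|_\infty$.

Both bounds use the same calibration. For $y\in[0,\infty)^{J^+}$ let $\lambda^0(y):=(1-[\sum_jy_j^{2\alpha_j}]^{1/2})_+$. By Dirichlet's integral, the set $\{\sum_j y_j^{2\alpha_j}\le x^2\}$ has volume $x^{1/\alpha}\prod_j\Gamma(1+\frac1{2\alpha_j})/\Gamma(1+\frac1{2\alpha})$. Hence
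$$\int\lambda^0(1-\lambda^0)dy=P_1,\qquad\int(\lambda^0)^2dy=2\alpha P_1,\qquad\int\lambda^0dy=(2\alpha+1)P_1.\tag{4.1}$$
Given $d>0$ and $Q$, put
$$A:=\Big(\frac{Q\Omega n}{dP_1}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad u_j:=\frac{A^{1/(2\alpha_j)}}{\omega_j},\qquad\Pi:=\prod_{j\in J^+}u_j.\tag{4.2}$$
Every $u_j$ grows as a positive power of $n$, and
$$\frac{dP_1\Pi}n=\frac QA=\frac{P}{2\alpha+1}\Big(\frac dn\Big)^{\frac{2\alpha}{2\alpha+1}}.\tag{4.3}$$

**Lemma 1.** *Let $x_k\in[0,1]$, $k\in\mathcal I_J$, not depend on the categorical components of $k$. Suppose that $x_k=0$ unless $k_j\le u_j+1$ for all $j\in J^+$, and that $\sum x_k\ge\Pi/c$. Then*
$$\Big\|\sum x_k\phi_k^2\Big/\sum x_k-1\Big\|^2\le c/\min_ju_j.$$

*Proof.* For a categorical variable, $\kappa_j^{-1}\sum_i\varphi_i^2\equiv1$. For a continuous one, $\varphi_i^2(x)=1+I(i>0)\cos(2\pi ix)$. Multiply out. The function inside the norm becomes a sum of orthogonal products of cosines, indexed by nonempty $E\subset J^+$ and positive $(k_j)_{j\in E}$. The coefficient of each product is the corresponding marginal probability of the distribution $x_k/\sum x_k$. For each $E$, these coefficients are at most $c/\min_ju_j$ and sum to at most one. ∎

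### Proof of Theorem 1

The idea is to take Pinsker's Gaussian prior and multiply it by a polynomial approximation of the local noise level. The roughness of that level enters only through a trace, so approximation in the mean is enough.

*The prior.* Let $p_0$ and $d_0$ denote $p_J$ and $d_J$ under $\mathbb P_0$. For $h=h_0+g\in\mathcal F_n$ we have
$$p_J(t,z)=p_0(t,z)\exp\Big\{-\int_{t_0}^tg(t',z)dt'\Big\}.\tag{4.4}$$
Thus $p_J/h=(1+o(1))p_0/h_0$ and $d_J\to d_0$, uniformly over $\mathcal F_n$.

Fix a small $\eta>0$ and set $\sigma_0:=(h_0/p_0)^{1/2}$. Let $\sigma$ be a Fejér mean of $\sigma_0$ in the continuous variables, so that $\inf\sigma_0\le\sigma\le\sup\sigma_0$. Choose its degree, independently of $n$, so large that
$$e:=(\sigma^2/\sigma_0^2-1)_+\quad\text{and}\quad d_\sigma:=\kappa_J\|\sigma\|^2$$
satisfy $\int e\le\eta$ and $|d_\sigma-d_0|\le\eta$.

Use (4.2) with $(d_\sigma,(1-\eta)Q)$ in place of $(d,Q)$. In this proof let $\lambda_k:=\lambda^0((k_j/u_j)_j)$ and
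$$\mathcal K:=\{k\in\mathcal I_J:\ \lambda_k\ge\eta,\ k_j\ge\eta u_j\text{ for all }j\in J^+\}.$$
On $\mathcal K$, both $\lambda_k$ and $1-\lambda_k$ are bounded away from zero, and $|\mathcal K|\le\kappa_J\Pi$. For $\zeta\in\mathbb R^{\mathcal K}$ define
$$g_\zeta:=\sum_{k\in\mathcal K}x_k\zeta_kv_k,\qquad v_k:=\sigma\phi_k,\qquad x_k^2:=\frac{\lambda_k}{n(1-\lambda_k)}.$$
Multiplication by $\sigma$ shifts continuous frequencies by a bounded amount. Therefore $\int_{\mathbb T}v_kdt\equiv0$ and, uniformly on $\mathcal K$,
$$\|v_k\|^2_{\mathcal S}=(1+o(1))A(1-\lambda_k)^2\|v_k\|^2.$$
For standard Gaussian $\zeta$, Lemma 1, Riemann approximation, (4.1) and (4.3) give
$$\mathbb E\|g_\zeta\|_{\mathcal S}^2=(1+o(1))\frac An\sum_{\mathcal K}\lambda_k(1-\lambda_k)\|v_k\|^2\le(1-\eta+o(1))Q.$$
For every $\zeta$ we also have $\|g_\zeta\|^2_{\mathcal S}\le c(A/n)|\zeta|^2$ and $\|g_\zeta\|_\infty^2\le cr_n|\zeta|^2$. The first bound and the Gaussian Poincaré inequality imply $\operatorname{Var}\|g_\zeta\|_{\mathcal S}\to0$. The second and (F4) imply $\mathbb E\|g_\zeta\|_\infty\le c(qr_n)^{1/2}$.

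It follows that the norm
$$F(\zeta):=\max(Q^{-1/2}\|g_\zeta\|_{\mathcal S},\ q\|g_\zeta\|_\infty)$$
is 1-Lipschitz and that $\mathbb P(F>1-\eta/4)\to0$. Let $\chi:=\min\{1,4(1-F)_+/\eta\}$. Take as prior the density $\pi$ proportional to $\chi^2$ times the standard Gaussian density. It is Lipschitz with compact support, and $h_\zeta:=h_0+g_\zeta\in\mathcal F_n$ on that support. With expectations on the right taken under the Gaussian law,
$$\mathbb E_\pi(y^\top\nabla\ln\pi)^2=\frac{\mathbb E(2y^\top\nabla\chi-\chi y^\top\zeta)^2}{\mathbb E\chi^2}\le(1+o(1))|y|^2.\tag{4.5}$$
Indeed, $\mathbb E\chi^2\to1$, $|\nabla\chi|\le4/\eta$, and $\nabla\chi=0$ almost everywhere on $\{F\le1-\eta/4\}$.

*The Bayes risk.* The likelihood ratio of the sample with respect to $\mathbb P_0$ is
$$\Upsilon_\zeta=\prod_l\exp\Big\{\int_{\mathbb T}\ln(h_\zeta/h_0)(t|Z_l)dN_l-\int_{\mathbb T}g_\zeta(t,Z_l)Y_ldt\Big\}.$$
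Let $S_k:=x_k^{-1}\partial\ln(\pi\Upsilon_\zeta)/\partial\zeta_k$. Its likelihood part is $\sum_l\int(v_k/h_\zeta)dM_l$. Given $\zeta$, these variables are centered with covariances $n\int v_kv_{k'}p_J/h_\zeta$.

Now $\sigma^2p_J/h_\zeta\le(1+o(1))(1+e)$ and $n+x_k^{-2}=n/\lambda_k$. Together with (4.5), this gives the matrix inequality
$$\mathbb ESS^\top\preceq(1+o(1))\,n\,[\operatorname{diag}(1/\lambda_k)+\mathcal E],\qquad\mathcal E_{kk'}:=\int e\phi_k\phi_{k'}.$$
Here and below, expectation is over both $\zeta\sim\pi$ and the data.

The Gram matrix of the functions $\lambda_kv_k$ has norm at most $\|\sigma_0\|_\infty^2$. The matrix $\mathcal E$ is nonnegative definite with trace at most $2^{s+1}\eta\kappa_J\Pi$. With $\Theta:=\sum_{\mathcal K}\lambda_k\|v_k\|^2$, we obtain
$$\mathbb E\Big\|\sum_{\mathcal K}\lambda_kS_kv_k\Big\|^2\le(1+o(1))\,n(\Theta+c_1\eta\Pi),$$
where $c_1$ does not depend on $\eta$.

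By projecting on a ball that contains $\mathcal F_n$, we may assume that $\|\check h\|$ is bounded. Integration by parts in $\zeta_k$ gives $\mathbb E[S_k\langle\check h-h_\zeta,v_k\rangle]=\|v_k\|^2$. Multiply by $\lambda_k$, sum, and apply the Cauchy–Schwarz inequality:
$$\mathbb E\|\check h-h_\zeta\|^2\ge\frac{(1+o(1))\Theta^2}{n(\Theta+c_1\eta\Pi)}.$$
By Lemma 1, $\Theta/\Pi$ converges to $d_\sigma$ times the integral of $\lambda^0$ over $\{\lambda^0\ge\eta,\min_jy_j\ge\eta\}$. As $\eta\to0$, this limit tends to $(2\alpha+1)P_1d_0$. Letting $n\to\infty$ and then $\eta\to0$, and using (4.3), proves the theorem. ∎

### Proof of Theorem 2

We first show that the weights exist and cost no more than $1/p_K$. We then bound the bias, variance and directional fluctuations of (2.3). The selection rule is treated last.

Condition (2.5) implies
$$n^{1-\gamma-o(1)}\le H\le2n\epsilon^5/\Lambda,\qquad D\le cHq^{3s}.\tag{4.6}$$
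Each program (2.2) has a strictly convex objective and a compact convex constraint set. Its solution is unique and is a semialgebraic, hence Borel, function of its inputs. Thus $W(t)$ is predictable. Summing the constraints over cells gives, at all times,
$$0\le w_l\le qY_l,\qquad|W_{l\mathbf i}-w_l\varphi_{\mathbf i}(Z_l)|\le Y_l/G,\qquad\|W\|\le q^2\sqrt m.\tag{4.7}$$
At regular times we also have $\|m^{-1}W^\top\Phi-\mathrm{Id}\|\le1/n$.

**Lemma 2 (Weights).** *For each $t\in\mathbb T$, with probability at least $1-n^{-3}$, the time $t$ is regular for all $|K|\le3s$. Uniformly in $t$, $K$ and $B$,*
$$m^{-1}\mathbb E|w^B|^2\le(1+o(1))\int_B\frac{d\nu}{p_K(t,\cdot)}.\tag{4.8}$$

*Proof.* Fix $t,K,B$. We construct a feasible point using the oracle weights $\varrho_l:=Y_l(t)/p_K(t,Z_l)\le c_0$. They satisfy $\mathbb E\varrho_lf(Z_l)=\int fd\nu$ for functions $f$ of $z_K$.

Split the subsample into groups $\mathcal G_0,\dots,\mathcal G_q$ of sizes $m_r$, with $m_r=\lfloor m/q^2\rfloor$ for $r\ge1$. Then $m_0\ge m(1-1/q)$, and every $m_r\ge n/(2q^3)$. Writing $\varphi^l:=\varphi(Z_l)$, define
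$$F_0:=\Sigma_B-\frac1{m_0}\sum_{\mathcal G_0}\varrho_lI(Z_l\in B)\varphi^l\varphi^{l\top},\qquad F_r:=\mathrm{Id}-\frac1{m_r}\sum_{\mathcal G_r}\varrho_l\varphi^l\varphi^{l\top}\quad(r\ge1).$$
Set $E_0:=\mathrm{Id}$ and $E_{r+1}:=F_rE_r$. For a matrix $E$, let $[E]:=\max_{\mathbf i}\sup_z|(\varphi(z)^\top E)_{\mathbf i}|$. We claim that, outside an event of probability $n^ce^{-\Lambda}$,
$$\|F_r\|\le\epsilon^2\quad\text{and}\quad[E_{r+1}]\le\epsilon^2[E_r],\qquad0\le r\le q.\tag{4.9}$$

The matrices $F_r$ are centered. Since $|\varphi|^2\le cD$, their summands and the second moments of their summands have norm at most $cD$. By (F2), the first inequality fails with probability at most $2D\exp\{-m_r\epsilon^4/(cD)\}$.

For the second, condition on the earlier groups and put $f:=(\varphi^\top E_r)_{\mathbf i}$. Up to sign, $(\varphi(z)^\top E_{r+1})_{\mathbf i}$ is the centered average over $\mathcal G_r$ of
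$$\varrho_l\,\varphi(z)^\top\varphi^l\,f(Z_l),$$
with the extra factor $I(Z_l\in B)$ when $r=0$. These variables are bounded by $cD[E_r]$. By orthonormality, their second moments are at most $c_0|\varphi(z)|^2[E_r]^2\le cD[E_r]^2$. By (F2), (F4) and a union bound over $\mathbf i$, the second inequality fails with probability at most $n^c\exp\{-m_r\epsilon^4/(cD)\}$.

By (4.6), $m_r\epsilon^4/(D\Lambda)\ge(c\epsilon q^{3s+3})^{-1}\to\infty$. This proves (4.9). Since $Y_l\le c_0\varrho_l$, applying (F2) to the whole subsample also gives $\|\Phi\|^2\le2c_0m\le qm$, outside an event of the same small probability.

Now set
$$w_l^*:=(m/m_0)\varrho_lI(Z_l\in B)I(l\in\mathcal G_0).$$
Let row $l$ of $U^*$ be zero for $l\in\mathcal G_0$, and $(m/m_r)\varrho_l\varphi^{l\top}E_r$ for $l\in\mathcal G_r$, $r\ge1$. The errors telescope:
$$m^{-1}\Phi^\top(\operatorname{diag}(w^*)\Phi+U^*)=\Sigma_B-E_1+\sum_{r=1}^q(E_r-E_{r+1})=\Sigma_B-E_{q+1}.$$
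Under (4.9), $\|E_{q+1}\|\le\epsilon^{2q+2}\le\epsilon/n$. Also $w_l^*\le2c_0\le q$, $|U^*_{l\mathbf i}|\le cq^2\epsilon^2Y_l\le\epsilon Y_l$, and
$$\|U^*\|^2\le\sum_{r=1}^q\frac{m^2}{m_r}c_0\|\mathrm{Id}-F_r\|\|E_r\|^2\le cmq^3\epsilon^4\le m\epsilon^2.$$
Hence $(w^*,U^*)$ is feasible. There are at most $(n\tau)^c$ pairs $(K,B)$, and $e^{-\Lambda}=(n\tau)^{-q}$. A union bound proves the first assertion.

On the event just described, $|w^B|^2\le|w^*|^2+m\epsilon^2$. On its complement, $|w^B|^2\le mq^2$. Therefore
$$m^{-1}\mathbb E|w^B|^2\le\frac m{m_0}\int_Bp_K^{-1}d\nu+\epsilon^2+q^2n^{-3}.$$
The integral is at least $G^{-3s}/c_0$, which proves (4.8). ∎

We next record three approximation bounds. Put $h_L:=\sum_{|k|_\times\le L}\theta_k\phi_k$ and $\beta:=(1/2-\alpha)_+$. Let $\bar h(t|\cdot)$ be the average of $h(t|\cdot)$ over the cells for $K=J$. For $1\le L\le2n$,
$$\|h-h_L\|^2\le cL^{-2\alpha},\qquad\|h_L\|_\infty\le q^{s+1}L^\beta,\qquad q^2\|h-\bar h\|=o(1).\tag{4.10}$$
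Indeed, $\|h\|_{\mathcal S}\le c$. Also $\max(1,k_j)\le ca_k^{1/(2\alpha_j)}$ for $j\in J^+$, so $|k|_\times^{2\alpha}\le ca_k$ on $\mathcal I_J$. This gives the first bound. The second follows from
$$\|h_L\|_\infty^2\le c\sum_{k\in\mathcal I_J,\,|k|_\times\le L}|k|_\times^{-2\alpha}\le cL^{2\beta}q^{s+1}.$$
For the third, average over one continuous coordinate $j$ at a time. Apply the Poincaré inequality on each interval to the part of $h$ with $k_j\le G$, and bound the rest by its norm. The resulting error is at most $cG^{-\min(1,\alpha_j)}$.

For $K\supset J$, write the vector (2.3) as $\theta+b^K+\xi^K$ on $\mathcal H_K$, where
$$\xi_k^K:=m^{-1}\sum_l\int_{\mathbb T}\psi_{k_0}W_{l\mathbf i}\,dM_l.$$

**Lemma 3 (Bias).** *For either subsample, $\mathbb E\max_{K\supset J,\,|K|\le3s}|b^K|^2=o(r_n)$.*

*Proof.* Write $h_H(t|z)=\varphi(z)^\top\vartheta(t)$, and let $y(t)$ have entries $Y_l(t)(h-h_H)(t|Z_l)$. Then
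$$b_k^K=\int_{\mathbb T}\psi_{k_0}\big[(m^{-1}W^\top\Phi-\mathrm{Id})\vartheta+m^{-1}W^\top y\big]_{\mathbf i}\,dt.$$
Bessel's inequality and (4.7) give
$$|b^K|^2\le2\int_{\mathbb T}[n^{-2}+I(t\text{ is not regular for }K)]|\vartheta|^2dt+\frac{2q^4}m\int_{\mathbb T}|y|^2dt.$$
Neither $|\vartheta(t)|$ nor $y(t)$ depends on $K$. By Lemma 2 and (4.10), the expected maximum is at most $cn^{-2}+cq^4H^{-2\alpha}$. This is $o(r_n)$ by (4.6), because $1-\gamma>1/(2\alpha+1)$. ∎

**Lemma 4 (The oracle's filter).** *Fix $\eta>0$. For each $\mathbb P$ there is a nonrandom filter $\lambda^*$ with $J(\lambda^*)=J$, $L(\lambda^*)\le cnr_n$ and*
$$\mathbb E\|\hat h_{\lambda^*}-h\|^2\le(1+o(1))P\,[(d_J+\eta)/n]^{2\alpha/(2\alpha+1)}.$$

*Proof.* Note that $d_J\le\kappa_Jc_0\|h\|\le c$. Use (4.2) with $d=d_J+\eta$. Define $\lambda=\lambda^*$ by $u_j':=\lceil u_j\rceil$ and $\alpha_j':=\lceil q\alpha_j\rceil/q$. Then $L(\lambda)\le cnr_n\le H$.

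Both parameters were rounded up, so $(1-\lambda_k)^2\le\min(1,a_k/A)$ on $\mathcal I_J$. The squared smoothing bias of $h-h_0$ is thus at most $Q/A$. That of $h_0$ is $o(1/A)$ by dominated convergence. Hence
$$\sum_k(1-\lambda_k)^2\theta_k^2\le(1+o(1))Q/A.\tag{4.11}$$

Riemann approximation and (4.1) give $|\lambda|^2=(1+o(1))2\alpha P_1\kappa_J\Pi$. Put $\Psi:=|\lambda|^{-2}\sum_k\lambda_k^2\phi_k^2$. By (4.7), $W_{l\mathbf i}^2\le w_l^2\varphi_{\mathbf i}^2(Z_l)+cq/G$. Then (F1) yields
$$\mathbb E\sum_k(\lambda_k\xi_k^J)^2\le\frac{|\lambda|^2}m\Big[\mathbb E\frac1m\sum_l\int_{\mathbb T}w_l^2\,(\Psi h)(t,Z_l)dt+\frac{cq}G\Big].$$
Replacing $\Psi h$ by $\bar h$ changes the bracket by at most
$$c_0q^2(\|\Psi-1\|\|h\|+\|h-\bar h\|)=o(1),$$
by Lemma 1 and (4.10). The function $\bar h(t|\cdot)$ is nonnegative and constant on cells. So (4.8) bounds the bracket by $\int\bar h/p_J+o(1)=d_J/\kappa_J+o(1)$.

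For the first subsample $m/n\to1$, and (4.3) bounds the variance by $(1+o(1))2\alpha Q/A$. Since $\mathbb E\xi^J=0$, this adds to (4.11). By Lemma 3 and Minkowski's inequality, the term $b^J$ changes the risk by $o(r_n)$. A final use of (4.3) completes the proof. ∎

For $\alpha\le1/2$ the hazard may be unbounded. This is the source of the factor $L^\beta$ in the next lemma.

**Lemma 5 (Directional noise).** *Let $K\supset J$, $|K|\le3s$ and $1\le L\le2H$. Let $v$ be a nonrandom unit vector on $\mathcal H_K$ with at most $L$ nonzero entries. With probability at least $1-3e^{-\Lambda}$,*
$$(v^\top\xi^K)^2\le cq^{s+6}\Lambda L^\beta/n.$$

*Proof.* We have $v^\top\xi^K=m^{-1}\sum_l\int g_ldM_l$, where $g_l:=\sum_kv_k\psi_{k_0}W_{l\mathbf i}$. By (4.7),
$$|g_l|\le cq\sqrt L,\qquad\sum_l\int_{\mathbb T}g_l^2dt\le q^4m.$$
Set $x:=q^{s+1}L^\beta$. The predictable variation is at most $m^{-1}(2xq^4+cq^2L\,\Xi)$, where
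$$\Xi:=m^{-1}\sum_l\int_{\mathbb T}Y_l\,[hI(h>2x)](t|Z_l)\,dt.$$
On $\{h>2x\}$, (4.10) gives $h\le2(h-h_L)^2/x$. Thus $\mathbb E\Xi\le cL^{-2\alpha-\beta}\le cL^{\beta-1}$.

Assumption 1 implies $p_J(t_0+1,z)\le p_J(t_0,z)\exp\{-\int_{\mathbb T}h(t|z)dt\}$. By Assumption 2, the independent terms averaged in $\Xi$ therefore lie in $[0,2\ln c_0]$. Bernstein's inequality gives $\Xi\le2\mathbb E\Xi+c\Lambda/m$ with probability at least $1-e^{-\Lambda}$.

By (4.6), $L\Lambda/m\le1$. On the last event, the predictable variation is thus at most $cq^{s+5}L^\beta/m$. The jumps are at most $cq\sqrt L/m$. Apply (F3), and use $L\Lambda/m\le1$ and $m\ge n/q$. ∎

*The selection rule.* Condition on the first subsample, and define the penalized loss
$$\ell(\lambda):=\|\hat h_\lambda-h\|^2+L(\lambda)/(qn).$$
Below, $b^K$ and $\xi^K$ refer to the second subsample.

Call a triple $(\lambda,\lambda',K)$ *valid* if $|K|\le3s$ and $K\supset J\cup J(\lambda)\cup J(\lambda')$. For a valid triple, let $v$ be the normalized coefficient vector of $\hat h_\lambda-\hat h_{\lambda'}$, or zero if this difference vanishes. It has at most $L:=L(\lambda)+L(\lambda')$ nonzero entries. The comparison error
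$$\delta:=\big|\mathcal L_K(\lambda)-\mathcal L_K(\lambda')-\ell(\lambda)+\ell(\lambda')\big|$$
satisfies
$$\delta=2\|\hat h_\lambda-\hat h_{\lambda'}\|\,|v^\top(b^K+\xi^K)|\le q^{-1}\|\hat h_\lambda-\hat h_{\lambda'}\|^2+2q|b^K|^2+2q(v^\top\xi^K)^2.$$

There are at most $(n\tau)^c$ valid triples. With probability at least $1-n^{-3}$, the bound of Lemma 5 holds for all of them. For any $x>0$ we have $xL^\beta\le L/q^2+(q^2x)^{1/(1-\beta)}$. On this event, every valid triple therefore satisfies
$$\delta\le\frac2q[\ell(\lambda)+\ell(\lambda')]+\mathcal R,\qquad\mathcal R:=2q\max_{K\supset J}|b^K|^2+\frac cn(q^{s+9}\Lambda)^{1/(1-\beta)}.\tag{4.12}$$

We have $\mathbb E\mathcal R=o(r_n)$. For the first term, the proof of Lemma 3 gives a bound smaller than $r_n$ by a positive power of $n$, which absorbs the factor $q$. For the second, we need $\gamma<(1-\beta)/(2\alpha+1)$. If $\alpha\ge1/2$, this is (2.5). If $\alpha<1/2$, it reads $\gamma<1/2$, which also follows from (2.5).

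Let $\lambda^\circ$ minimize $\ell$ over all filters, including those that omit relevant covariates. Choosing $J'=J$ in (2.4) makes all its comparisons valid. By (4.12),
$$\operatorname{Crit}(\lambda^\circ)\le(4/q)\ell(\lambda^\circ)+\mathcal R\le(4/q)\ell(\lambda^*)+\mathcal R.$$
On the other hand, the comparison of $\hat\lambda$ with $\lambda^*$ is valid for every $J'$, because $J(\lambda^*)=J$. Hence
$$\operatorname{Crit}(\hat\lambda)\ge(1-2/q)\ell(\hat\lambda)-(1+2/q)\ell(\lambda^*)-\mathcal R.$$
Since $\operatorname{Crit}(\hat\lambda)\le\operatorname{Crit}(\lambda^\circ)$, we obtain
$$(1-2/q)\ell(\hat\lambda)\le(1+6/q)\ell(\lambda^*)+2\mathcal R.$$

By (4.7), $\|\hat h\|^2\le cq^2H\le cn$ always, so the exceptional event contributes $O(n^{-2})$ to the MISE. The penalty of $\lambda^*$ is $O(r_n/q)$. Thus
$$\mathbb E\|\hat h-h\|^2\le(1+o(1))\mathbb E\|\hat h_{\lambda^*}-h\|^2+o(r_n).$$
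Apply Lemma 4 and let $\eta\to0$. This proves (2.6).

For the last assertion, the factor in (4.4) multiplies $\mathbb P_0(V\ge t|Z)$ and lies in $[e^{-1},e]$. So every $\mathbb P_h$, $h\in\mathcal F_n$, satisfies Assumption 2 with $ec_0$ in place of $c_0$. Also $d_J\to d_0>0$ uniformly, and (2.6) applies. ∎

### Proof of Theorem 3

Take $Z\sim\nu$ and $C\equiv t_0+2$. Let the hazard be zero before $\mathbb T$ and one after it. On $\mathbb T$ consider the $\tau$ hazards
$$h_j:=x+\delta\varphi_1(z_j),\qquad x:=\tfrac12\min(Q^{1/2},\ln c_0),\qquad\delta^2:=c_2\min(1,n^{-1}\ln\tau).$$
For small $c_2$ we have $0<h_j\le2x$, and $h_j\in\mathcal S_J$ whenever $j\in J$. Then $e^{-2x}\le p_K\le1$, so Assumption 2 holds.

The squared distances between these hazards equal $2\delta^2$. The Kullback–Leibler divergence of the $j$th sample distribution from the one with hazard $x$ is at most
$$n\int[h_j\ln(h_j/x)-h_j+x]\le n\delta^2/x\le(\ln\tau)/4,$$
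again for small $c_2$. By Fano's inequality, every rule for identifying $j$ has average error at least $1-1/4-\ln2/\ln\tau\ge1/4$. Applying this to the $h_j$ nearest to an estimator bounds its maximal MISE below by $\delta^2/8$. The last assertion follows because $d_J$ is bounded on the class. ∎

## 5. Examples

**Example 1 (An irrelevant covariate with uneven design).** Let $\tau=1$, and let $T$, $C$ and $Z$ be independent with $f^Z(z)=1+\rho\cos(\pi z)$, $0<\rho<1$. Suppose that $h>0$ and $\mathbb P(V\ge t_0+1)>0$. The oracle's Fourier statistics (2.13) of Efromovich (2024) divide by $p=f^ZS^V$. At covariate frequency zero, $n$ times their variance tends, as the time frequency grows, to
$$\int h/p=(1-\rho^2)^{-1/2}d_\emptyset.$$
Theorem 2 attains the noise level $d_\emptyset$. The ratio of the two levels is unbounded as $\rho\to1$. With $r$ independent irrelevant covariates of this kind and $\rho=0.8$, it equals $(5/3)^r$.

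**Example 2 (Follow-up set by a threshold).** Let the covariates be independent and uniform. Suppose that the hazard is bounded and depends on one covariate, with $\alpha_0=\alpha_1=2$. When a second covariate exceeds $1/2$, follow-up stops at time $t_0+1/2$ with probability one half. All other subjects are followed beyond $\mathbb T$. The natural nuisance function is then discontinuous in both time and the second covariate, but Assumption 2 holds. Here $\alpha=1$, and the MISE is at most $[Pd_J^{2/3}+o(1)]n^{-2/3}$ whenever $\ln\tau\le n^\gamma$ with $\gamma<1/3$.

## 6. Conclusion and possible future research

Under Assumptions 1 and 2 and condition (2.5), not knowing the relevant covariates, the smoothness or the nuisance functions has no first-order cost in local minimax MISE. The coefficient of difficulty depends only on the hazard and the at-risk density of the relevant covariates, and that density need not be smooth.

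The results are asymptotic. The sequences in the estimator were chosen to simplify the proofs, and the selection step examines on the order of $\tau^{3s}$ sets. We make no claim about small samples, and a practical version remains to be developed.

Several theoretical questions are also open. For $\alpha<1/2$, Theorems 2 and 3 leave a gap between the exponents $2\alpha/(2\alpha+1)$ and $1/(2\alpha+1)$. The exact risk is not determined here when $\ln\tau$ is of order $n^{1/(2\alpha+1)}$. It would also be useful to allow growing $s$ and at-risk densities that approach zero.
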